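# Convex minimization with band Hessian matrices of polylogarithmic width needs polynomially many gradient evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract:**

A Hessian matrix with half-bandwidth $k$ can be recovered from $k+1$ gradient differences, so a convex quadratic function with such a matrix can be minimized at a cost independent of its condition number $\kappa$. We show that this does not extend to nonlinear convex functions. For every $\eta>0$ we construct smooth strongly convex functions, with half-bandwidth bounded by a fixed power of $\ln\kappa$, on which every randomized method needs $\kappa^{1/6-\eta}$ evaluations to reduce the error by the factor $\kappa$. The bound holds even if all derivatives are returned and polynomially many points are evaluated in parallel. Hence no method has a cost polynomial in the bandwidth and in the logarithms of the other parameters. On two- and three-dimensional grids with polylogarithmically many variables per point, the same construction gives $\kappa^{1/3-\eta}$ and $\kappa^{1/2-\eta}$. The exponent $1/2$ is optimal.

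**Keywords:**
Unconstrained optimization, large scale optimization, band Hessian matrices, matrix-free Newton method, oracle complexity, lower bounds.

## 1 Introduction

We study how many evaluations are needed to approximate

$$F^*=\min_{x\in R^n}F(x),$$

where $F$ is smooth and its Hessian matrix $G(x)=\nabla^2F(x)$ satisfies

$$\mu I\preceq G(x)\preceq\kappa\mu I,\qquad x\in R^n, \tag{1}$$

with $\mu>0$. A point $x$ has *relative accuracy* $\varepsilon$ if $F(x)-F^*\le\varepsilon(F(0)-F^*)$. The accelerated gradient method finds such a point with $O(\sqrt\kappa\ln(1/\varepsilon))$ gradients [10].

Suppose that $G$ has half-bandwidth $k$, so that $G_{ij}(x)=0$ for $|i-j|>k$. Then $k+1$ gradient differences determine the whole matrix [13]. Lukšan, Matonoha and Vlček [7] use this fact to build tridiagonal and pentadiagonal preconditioners for the matrix-free truncated Newton method, and they report large savings in gradient evaluations. For a quadratic function the condition number disappears altogether: in exact arithmetic, $k+2$ gradients give the minimizer. It is natural to ask whether a narrow band also removes the condition number from nonlinear problems. More precisely, can every function satisfying (1) be minimized with a number of evaluations polynomial in $k$ and $\ln(n\kappa/\varepsilon)$?

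The known results leave this question open.

(B1) The classical lower bound of order $\sqrt\kappa$ in [10] uses a tridiagonal quadratic function, but it applies only to methods whose iterates stay in the span of the previous gradients. Three gradients suffice to minimize that function.

(B2) The standard lower bounds for unrestricted smooth minimization hide the problem by a dense rotation, which destroys the band. This is so for deterministic methods [9], for second order methods [1], and in the recent sharp bounds for randomized methods [3], [15]. The hard functions for parallel methods in [2], [8] have no band structure either.

(B3) A dense problem in $k+1$ variables fits into the band, but a cutting plane method solves it with $O(k\ln(\kappa/\varepsilon))$ evaluations [9].

(B4) The closest positive result concerns sums of convex elements, each depending on few variables [5]. Dong, Jiang, Lee, Padmanabhan and Ye [4] minimize such a sum with a total number of element gradients that is nearly linear in the sum of the element dimensions. They evaluate the elements one after another, so this does not give a small number of full gradients.

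We know of no earlier lower bound for band Hessian matrices that exceeds every polynomial in $k$ and $\ln(n\kappa/\varepsilon)$. We prove one that is polynomial in $\kappa$.

Bands and grids are treated together. A function has a *$d$-dimensional grid pattern* with side $N$ and block size $K$ if $K$ variables are attached to each point of $\{1,\dots,N\}^d$, and $G_{ij}(x)=0$ unless the variables $i$ and $j$ belong to the same point or to neighbouring points. For $d=1$ the Hessian matrix is block tridiagonal, and its half-bandwidth is less than $2K$.

A *method* works in rounds. In each round it selects some points, using earlier answers and random numbers. One *evaluation* returns the value and all derivatives of $F$ at one point. After the last round the method outputs a point. Its computation is unrestricted, and it may know the family from which $F$ is taken.

**Theorem 1** *Let $d\in\{1,2,3\}$, $\beta>3$, $\gamma\ge0$, $\eta>0$, and put*

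$$c(d,\beta)=\frac d6\cdot\frac{\beta-3}{\beta-2}.$$

*For every sufficiently large $\kappa$ there is a $d$-dimensional grid pattern with $N\le\sqrt\kappa$ and $K\le\frac12(\ln\kappa)^\beta$, and a finite family of $C^\infty$ functions with this pattern satisfying (1), such that the following holds. If a method uses at most $\kappa^{c(d,\beta)-\eta}$ rounds, each with at most $\kappa^\gamma$ evaluations, then for some function of the family its output has relative accuracy $1/\kappa$ with probability at most $1/\kappa$.*

For example, half-bandwidth $(\ln\kappa)^6$ forces $\kappa^{1/8-\eta}$ evaluations. For bands the exponent tends to $1/6$ as $\beta$ grows.

The hard function hides a sequence of passwords, each of which must be known before the next one can be read. This is the pointer chasing problem of complexity theory [11]. The difficulty is that a convex function must accept mixtures of right and wrong passwords, and a direct encoding amplifies the wrong part by a constant factor at every step. The condition number then becomes exponential in the length of the sequence. Our main tool, Lemma 2, composes many steps with no growth of this factor. It combines recursive guessing of intermediate states, an idea of Savitch [14], with sets having small intersections, as in [12].

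Section 2 describes the building blocks. Section 3 assembles the functions and shows that an approximate minimizer reveals the last password. Section 4 proves Theorem 1 and derives its consequences. The last section discusses the scope of the result.

## 2 Building blocks for the hard functions

Let $Z$ be a finite set of passwords with $|Z|\ge3$, and let $m\ge2$ be an integer. Put

$$w=\lceil16\ln|Z|\rceil,\qquad q=480m,\qquad r=\lceil6q\ln|Z|\rceil,\qquad B=mrq. \tag{2}$$

All norms are Euclidean. We need two standard codes.

**Lemma 1** *There are unit vectors $e(z)\in R^w$ and words $(c_1(z),\dots,c_r(z))\in\{1,\dots,q\}^r$, $z\in Z$, such that for all $z\ne z'$*

$$|e(z)^Te(z')|\le\tfrac12,\qquad |\{j:c_j(z)=c_j(z')\}|\le 2r/q. \tag{3}$$

**Proof** Choose the vectors independently and uniformly from $\{\pm w^{-1/2}\}^w$. By Hoeffding's inequality, a given pair violates the first condition with probability at most $2\exp(-w/8)\le2|Z|^{-2}$. Choose the words independently and uniformly. The number of agreements of a given pair is binomial with mean $r/q$. By Chernoff's inequality, it exceeds twice its mean with probability at most $\exp(-r/(3q))\le|Z|^{-2}$. There are fewer than $|Z|^2/2$ pairs, so each of the two choices succeeds with positive probability. □

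Vectors of $R^{2w+1}$ are written as $u=(u^0,u^1,u^2)$, where $u^0\in R$ and $u^1,u^2\in R^w$. The claim that password $z$ leads to password $z'$ is represented by

$$M(z,z')=(1,e(z),e(z')).$$

Let $\mathcal C$ be the convex cone generated by all these vectors. Every $u\in\mathcal C$ satisfies

$$\|u^1\|\le u^0,\qquad\|u^2\|\le u^0. \tag{4}$$

For $p,p'\in Z$ define the linear functional

$$\Phi_{p,p'}(u)=\bigl(u^0-e(p')^Tu^2\bigr)-40\bigl(u^0-e(p)^Tu^1\bigr). \tag{5}$$

Its norm is at most $41\sqrt2<58$. With $\Delta(p,z)=1-e(p)^Te(z)$, we have

$$\Phi_{p,p'}(M(z,z'))=\Delta(p',z')-40\Delta(p,z). \tag{6}$$

Here $\Delta(p,p)=0$, and $1/2\le\Delta(p,z)\le3/2$ for $z\ne p$.

The inequality $\Phi_{p,p'}(u)\le0$ says that the error in the output $p'$ is at most 40 times the error in the input $p$. A plain chain of $m$ such inequalities gives the factor $40^m$. To avoid this, we keep $rq$ copies of each step and send a claim only to the $r$ copies selected by its input. A claim with a wrong input then seldom meets the right claim.

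Consider vectors $(u,(u_{s,j,i}))$ consisting of $B+1$ blocks from $R^{2w+1}$, where $1\le s\le m$, $1\le j\le r$ and $1\le i\le q$. With each sequence $(z_0,\dots,z_m)\in Z^{m+1}$ we associate the vector

$$u=M(z_0,z_m),\qquad u_{s,j,i}=\begin{cases}r^{-1/2}M(z_{s-1},z_s),& i=c_j(z_{s-1}),\\ 0,&\text{otherwise}.\end{cases} \tag{7}$$

Let $\mathcal G$ be the convex cone generated by the vectors (7). The cones $\mathcal C$ and $\mathcal G$ are finitely generated, hence closed. The first block of any vector of $\mathcal G$ lies in $\mathcal C$.

**Lemma 2** *For every $(p_0,\dots,p_m)\in Z^{m+1}$ and every $(u,(u_{s,j,i}))\in\mathcal G$,*

$$\Phi_{p_0,p_m}(u)\le\frac6{\sqrt r}\sum_{s=1}^m\sum_{j=1}^r\Phi_{p_{s-1},p_s}\bigl(u_{s,j,c_j(p_{s-1})}\bigr). \tag{8}$$

**Proof** Both sides are linear, so it suffices to consider a generator (7). Let $\theta_s$ be the fraction of indices $j$ with $c_j(z_{s-1})=c_j(p_{s-1})$. By (6), the right hand side of (8) equals $6\sum_sR_s$, where

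$$R_s=\theta_s\bigl(\Delta(p_s,z_s)-40\Delta(p_{s-1},z_{s-1})\bigr).$$

If $z_{s-1}=p_{s-1}$, then $R_s=\Delta(p_s,z_s)\ge0$. Otherwise (3) gives $R_s\ge-60\cdot2/q=-1/(4m)$. There are three cases.

(1) If $z_s=p_s$ for all $s$, both sides of (8) vanish.

(2) If $z_0\ne p_0$, the left hand side is at most $3/2-20$, and the right hand side is at least $-3/2$.

(3) Otherwise, let $s\ge1$ be the first index with $z_s\ne p_s$. Then $R_s\ge1/2$, so the right hand side is at least $6(1/2-1/4)=3/2$. The left hand side is $\Delta(p_m,z_m)\le3/2$. □

The same constant 40 occurs on both sides of (8), so the lemma can be applied recursively.

## 3 Hard functions obtained by recursive composition

Fix $d\in\{1,2,3\}$ and an integer $h\ge1$. Put

$$b=\lceil B^{1/d}\rceil,\qquad N=b^h,\qquad S=b^{h+1},\qquad T=m^h,\qquad\tau=\tfrac1{50}(6m\sqrt r)^{-h}.$$

Since $B\ge6mq^2>10^6m^3$, we have $b\ge100m$. We assume from now on that

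$$\kappa\ge10^{11}S^2. \tag{9}$$

The functions are indexed by sequences $\pi=(\pi_0,\dots,\pi_T)\in Z^{T+1}$, where $\pi_0$ is fixed.

**The tree.** Take the complete tree of depth $h$ in which each inner node has $B$ children, labelled by the triples $(s,j,i)$. The root $o$ has depth zero and is assigned the interval $[0,T]$. The interval of an inner node is divided into $m$ equal parts, and the child $(s,j,i)$ is assigned the $s$-th part. We denote the interval of a node $v$ by $[t_v^-,t_v^+]$. A leaf has an interval $[t-1,t]$, and we call $t$ its *index*. Write

$$\Phi_v=\Phi_{\pi_{t_v^-},\,\pi_{t_v^+}}.$$

**The variables.** We place the tree in the grid recursively, as is usual in circuit layout [6]. The root receives the whole grid. The cube of an inner node is divided into $b^d\ge B$ equal cubes, and its children receive distinct ones. Thus a node of depth $l$ has a cube of side $b^{h-l}$. The node is located at the corner of this cube with the smallest coordinates.

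For each $v\ne o$, fix a shortest grid path from the location of its parent to its own location, and let $\ell_v$ be its length. This path stays in the cube of the parent. The path of the root is a single point, with $\ell_o=0$. For a node of depth $l$,

$$\ell_v\le3b^{h-l+1}. \tag{10}$$

Attach variables $y_{v,0},\dots,y_{v,\ell_v}\in R^{2w+1}$ to the successive points of the path, and write $u_v=y_{v,\ell_v}$.

A grid point lies in at most one cube of each depth. It therefore lies on at most $hB+1$ paths and carries at most

$$K=(hB+1)(2w+1) \tag{11}$$

scalar variables. We add unused variables so that every point carries exactly $K$. The vector of all variables is $x$.

**The function.** Put

$$\delta_v(x)=\begin{cases}\operatorname{dist}\bigl((u_v,(y_{v',0})_{v'\text{ child of }v}),\ \mathcal G\bigr),&v\text{ an inner node},\\[2pt] \operatorname{dist}\bigl(u_v,\ \{u\in\mathcal C:\Phi_v(u)\le\tau\}\bigr),&v\text{ a leaf},\end{cases}$$

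$$\sigma_v(x)=\Bigl(\sum_{i=1}^{\ell_v}\|y_{v,i}-y_{v,i-1}\|^2\Bigr)^{1/2},$$

and define

$$P(x)=\frac12\bigl\|(u_o^0,u_o^1)-(1,e(\pi_0))\bigr\|^2+\frac12\sum_v\sigma_v^2(x)+\frac12\sum_v\delta_v^2(x). \tag{12}$$

Only the terms $\delta_v^2/2$ of the leaves depend on $\pi_1,\dots,\pi_T$.

Half the squared distance to a closed convex set is convex and has a 1-Lipschitz gradient. We convolve each term $\delta_v^2/2$, in its own variables, with a fixed even $C^\infty$ probability density supported in the ball of radius $\rho=\tau/\kappa^2$. The result $f_v$ is a $C^\infty$ function with

$$0\preceq\nabla^2f_v\preceq I,\qquad\tfrac12\delta_v^2\le f_v\le\tfrac12\delta_v^2+\tfrac12\rho^2.$$

Let $\tilde P$ be the function (12) with each $\delta_v^2/2$ replaced by $f_v$. By (9), the tree has at most $2B^h\le2b^{3h}\le\kappa^{3/2}$ nodes. Hence

$$P\le\tilde P\le P+1/\kappa. \tag{13}$$

Finally, set

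$$F_\pi(x)=\tilde P(x)+\frac\mu2\|x\|^2,\qquad\mu=\frac6{\kappa-1}. \tag{14}$$

**Lemma 3** *The function $F_\pi$ satisfies (1) and has the $d$-dimensional grid pattern with side $N$ and block size $K$.*

**Proof** The first term of (12) and each $f_v$ involve the variables of a single grid point. Each summand of $\sigma_v^2$ involves two neighbouring points. This gives the pattern.

The Hessian matrix of $\frac12\sum_v\sigma_v^2$ is a direct sum of path Laplacians, so it lies between $0$ and $4I$. Each variable occurs in at most two of the remaining terms of $\tilde P$, and their Hessian matrices lie between $0$ and $I$. Therefore $\mu I\preceq G(x)\preceq(6+\mu)I=\kappa\mu I$. □

We next single out the nodes used by the sequence $\pi$. The root is *active*. Suppose that $v$ is an active inner node, and let $p_0,\dots,p_m$ be the terms of $\pi$ at the $m+1$ division points of its interval. Then its active children are those labelled $(s,j,c_j(p_{s-1}))$. No other nodes are active. There are $(mr)^l$ active nodes of depth $l$.

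**Lemma 4** *There is a point $\bar x$ with $P(\bar x)=0$ and $\|\bar x\|^2\le13S$.*

**Proof** For an active node $v$ of depth $l$, set all $y_{v,i}$ equal to $r^{-l/2}M(\pi_{t_v^-},\pi_{t_v^+})$. Set all other variables to zero. The first term of (12) and all $\sigma_v$ vanish.

At an active inner node, the argument of the distance is a positive multiple of a generator (7). At an active leaf, $u_v\in\mathcal C$ and $\Phi_v(u_v)=0$. At an inactive node, the argument is zero. Hence all $\delta_v$ vanish.

Since $\|M(z,z')\|^2=3$, inequality (10) and $b\ge100m$ give

$$\|\bar x\|^2\le\sum_{l=0}^h(mr)^l\cdot4b^{h-l+1}\cdot3r^{-l}=12S\sum_{l=0}^h(m/b)^l\le13S.\qquad\square$$

Conversely, a small value of $P$ forces the root to satisfy its inequality approximately.

**Lemma 5** *For every $x$, the number $\nu=\sqrt{2P(x)}$ satisfies*

$$\Phi_o(u_o)\le145\sqrt S\,\nu+1/50.$$

**Proof** Let $v$ be an active inner node. The left hand side of (8) minus its right hand side is a linear functional that is nonpositive on $\mathcal G$. Its terms involve distinct blocks, so its norm is at most $58\sqrt{1+36m}\le58\sqrt b$. Therefore

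$$\Phi_v(u_v)\le\frac6{\sqrt r}\sum_{v'}\Phi_{v'}(y_{v',0})+58\sqrt b\,\delta_v, \tag{15}$$

where $v'$ runs over the active children of $v$. The Cauchy–Schwarz inequality along the path of $v'$ gives

$$\Phi_{v'}(y_{v',0})\le\Phi_{v'}(u_{v'})+58\sqrt{\ell_{v'}}\,\sigma_{v'}. \tag{16}$$

At a leaf we have

$$\Phi_v(u_v)\le\tau+58\delta_v. \tag{17}$$

Put $\omega_v=(6/\sqrt r)^l$ for a node of depth $l$. Applying (15)–(17) from the root downwards, we obtain

$$\Phi_o(u_o)\le58\sum_{v\text{ active}}\omega_v\bigl(\sqrt b\,\delta_v+\sqrt{\ell_v}\,\sigma_v\bigr)+(6m\sqrt r)^h\tau.$$

The last term equals $1/50$. By (12), $\sum_v(\delta_v^2+\sigma_v^2)\le\nu^2$. By (10),

$$\sum_{v\text{ active}}\omega_v^2(b+\ell_v)\le\sum_{l=0}^h(36m)^l\cdot4b^{h-l+1}\le4S\sum_{l\ge0}0.36^l=6.25\,S.$$

The Cauchy–Schwarz inequality gives the assertion, because $58\cdot2.5=145$. □

**Theorem 2** *Assume (9). If $x$ has relative accuracy $1/\kappa$ for $F_\pi$, then $\pi_T$ is the unique maximizer of $e(z)^Tu_o^2$ over $z\in Z$.*

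**Proof** We have $F_\pi^*\ge0$ and $P(0)=1$, so $F_\pi(0)-F_\pi^*\le2$ by (13). Lemma 4, inequality (13) and $\mu/2\le4/\kappa$ give

$$P(x)\le F_\pi(x)\le F_\pi(\bar x)+\frac2\kappa\le\frac{3+52S}\kappa\le\frac{55S}\kappa.$$

By (9), the number $\nu=\sqrt{2P(x)}$ satisfies $\sqrt S\,\nu\le10^{-4}$.

The first term of (12) shows that $|u_o^0-1|\le\nu$ and $u_o^0-e(\pi_0)^Tu_o^1\le\sqrt2\,\nu$. Hence, by (5) and Lemma 5,

$$e(\pi_T)^Tu_o^2=u_o^0-40\bigl(u_o^0-e(\pi_0)^Tu_o^1\bigr)-\Phi_o(u_o)\ge0.98-203\sqrt S\,\nu>0.95.$$

The distance from $u_o$ to $\mathcal C$ is at most $\delta_o\le\nu$. By (4), $\|u_o^2\|\le u_o^0+\sqrt2\,\nu\le1.001$. For $z\ne\pi_T$, condition (3) gives $\|e(z)+e(\pi_T)\|\le\sqrt3$, and so

$$e(z)^Tu_o^2\le1.001\sqrt3-0.95<0.8.\qquad\square$$

## 4 Lower bounds for the number of evaluations

It remains to show that $\pi_T$ is hard to find. Let $f^0$ be obtained from $\frac12\operatorname{dist}^2(u,\mathcal C)$ by the same convolution as the leaf terms. This function does not depend on $\pi$. The next lemma says that evaluating a leaf term tests at most one password.

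**Lemma 6** *There is a mapping $\zeta:R^{2w+1}\to Z$, independent of $\pi$, with the following property. If $v$ is a leaf of index $t$ and $\zeta(u)\ne\pi_{t-1}$, then $f_v$ and $f^0$ have the same value and the same derivatives of all orders at $u$.*

**Proof** For $z\in Z$ put

$$U_z=\{u\in\mathcal C:\ u^0\ge\tau/2,\ \ e(z)^Tu^1\ge0.95\,u^0\}.$$

If $u\in\mathcal C$ and $\Phi_{z,z'}(u)>\tau$, then (4) and (5) give

$$2u^0>\tau+40\bigl(u^0-e(z)^Tu^1\bigr),$$

where the expression in parentheses is nonnegative. Hence $u\in U_z$.

A point $\hat u\in\mathcal C$ is within distance $\rho$ of at most one set $U_z$. Indeed, if it is within distance $\rho$ of $U_z$, then

$$\hat u^0\ge\tau/2-\rho,\qquad e(z)^T\hat u^1\ge0.95\,\hat u^0-2\rho.$$

If this held for two passwords, then adding the second inequalities and using (3) and (4) would give $\sqrt3\,\hat u^0\ge1.9\,\hat u^0-4\rho$. Thus $\hat u^0\le25\rho$ and $\tau\le52\rho$, which contradicts $\rho=\tau/\kappa^2$.

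Given $u$, let $\hat u$ be its projection onto $\mathcal C$. Let $\zeta(u)$ be the password $z$ with $\operatorname{dist}(\hat u,U_z)\le\rho$, or a fixed password if there is none.

Suppose that $\zeta(u)\ne\pi_{t-1}$ and $\|u'-u\|\le\rho$. The projection of $u'$ onto $\mathcal C$ is within distance $\rho$ of $\hat u$. It therefore lies outside $U_{\pi_{t-1}}$ and satisfies $\Phi_v\le\tau$. Consequently, $u'$ has the same distance from $\mathcal C$ as from $\mathcal C\cap\{\Phi_v\le\tau\}$. The value and the derivatives of the convolution at $u$ depend only on such points $u'$. □

**Theorem 3** *Assume (9), and let $\pi_1,\dots,\pi_T$ be independent and uniform in $Z$. Suppose that a method uses at most $T-1$ rounds, and in each round evaluates every term of $F_\pi$ separately at up to $Q$ points. Then its output has relative accuracy $1/\kappa$ with probability at most $(TB^hQ+1)/|Z|$.*

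**Proof** It suffices to prove the bound for each fixed value of the random numbers of the method. Consider a modified run. In round $i$, evaluations of the leaf terms with index $t>i$ are answered using $f^0$. All other evaluations are answered correctly.

By induction, the points selected in round $i$ of the modified run depend only on $\pi_0,\dots,\pi_{i-1}$, and the answers depend only on $\pi_0,\dots,\pi_i$. Suppose that a leaf term with index $t>i$ is evaluated at $u$ in round $i$. Then $\pi_{t-1}$ is uniform and independent of $u$, so $\zeta(u)=\pi_{t-1}$ with probability $1/|Z|$. There are at most $TB^hQ$ such evaluations. If the equality holds for none of them, then by Lemma 6 the modified run coincides with the true run.

The output of the modified run depends only on $\pi_0,\dots,\pi_{T-1}$. For this output, $\pi_T$ is the unique maximizer of $e(z)^Tu_o^2$ with probability at most $1/|Z|$. Theorem 2 and the union bound complete the proof. □

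**Proof of Theorem 1** Put $\lambda=\ln\kappa$ and $\alpha=(\beta-3)/3$. Choose

$$|Z|=\lceil\kappa^{\gamma+4}\rceil,\qquad m=\lfloor\lambda^\alpha\rfloor,$$

and let $h$ be the largest integer satisfying (9). By (2), as $\kappa\to\infty$,

$$w=\Theta(\lambda),\qquad B=\Theta(\lambda^{3\alpha+1}),\qquad b=\Theta(\lambda^{(3\alpha+1)/d}),\qquad h=\Theta(\lambda/\ln\lambda).$$

Thus (11) gives $K=O(\lambda^\beta/\ln\lambda)$, which is at most $\lambda^\beta/2$ for large $\kappa$. Inequality (9) gives $N\le\sqrt\kappa$, and the maximality of $h$ gives $N=\kappa^{1/2-o(1)}$. Therefore

$$T=N^{\ln m/\ln b}=\kappa^{d\alpha/(6\alpha+2)-o(1)}=\kappa^{c(d,\beta)-o(1)}.$$

In particular, $T-1\ge\kappa^{c(d,\beta)-\eta}$ for large $\kappa$.

By Lemma 3, the functions $F_\pi$ have the required form. An evaluation of $F_\pi$ can be simulated by one evaluation of each term, so Theorem 3 applies with $Q=\lfloor\kappa^\gamma\rfloor$. Since $T\le\kappa^{1/2}$ and $B^h\le\kappa^{3/2}$, the success probability averaged over $\pi$ is at most

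$$(\kappa^{\gamma+2}+1)/\kappa^{\gamma+4}\le1/\kappa.$$

The same bound then holds for at least one $\pi$. □

We can now answer the question posed in Section 1. A method that is polynomial in the bandwidth cannot have an exponent of $\kappa$ below $1/6$.

**Corollary 1** *Let $0\le\theta<1/6$ and $p\ge0$. Suppose that, for all $n$, $k$, $\kappa$ and $0<\varepsilon\le1/3$, a method attains relative accuracy $\varepsilon$ with probability at least $1/2$ on every $C^\infty$ function with half-bandwidth $k$ satisfying (1), using at most*

$$\varphi(k)\,\kappa^\theta\ln^p(n\kappa/\varepsilon)$$

*evaluations. Then for every $\beta>3$ with $c(1,\beta)>\theta$ there is $a>0$ such that $\varphi(k)\ge\exp(ak^{1/\beta})$ for all large $k$. In particular, $\varphi$ is not bounded by a polynomial.*

**Proof** Put $a=(c(1,\beta)-\theta)/3$. Apply Theorem 1 with $d=1$, $\gamma=0$, $\eta=a$ and $\kappa=\exp(k^{1/\beta})$. The half-bandwidth is less than $2K\le k$, and $n=KN\le\kappa$ for large $k$. Taking $\varepsilon=1/\kappa$, we obtain

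$$\varphi(k)\,\kappa^\theta(3\ln\kappa)^p\ge\kappa^{c(1,\beta)-a}.$$

Hence $\varphi(k)\ge\kappa^a$ for large $k$. A suitable $\beta$ exists because $c(1,\beta)\to1/6$ as $\beta\to\infty$. □

In three dimensions the exponent is sharp.

**Corollary 2** *For every $\eta>0$ there is $\beta$ with the following property. Consider the $C^\infty$ functions that satisfy (1) and have a known three-dimensional grid pattern with block size at most $(\ln\kappa)^\beta$. For large $\kappa$, the worst-case number of gradients needed to attain relative accuracy $1/\kappa$ with probability $1/2$ lies between $\kappa^{1/2-\eta}$ and $O(\sqrt\kappa\ln\kappa)$.*

**Proof** The lower bound follows from Theorem 1, since $c(3,\beta)\to1/2$ as $\beta\to\infty$. The accelerated gradient method gives the upper bound [10]. □

## 5 Concluding notes

**Remark 1** Every evaluation in Theorem 1 supplies the exact Hessian matrix. The bound therefore applies to the Newton method with any line search or trust region strategy, and to truncated Newton methods with any preconditioner. On our band examples, a difference preconditioner of the kind studied in [7], taken with the full bandwidth, reproduces $G(x)$ in the limit of small differences. The inner iterations then become trivial, and yet the total number of gradients remains polynomial in $\kappa$.

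**Remark 2** For $d=1$, the function (14) is a sum of convex elements, each depending on at most two neighbouring blocks. Theorem 3 allows these elements to be evaluated separately and at unrelated points. Since $n=\kappa^{1/2+o(1)}$, the number of rounds is at least $n^{1/3-\eta}$ when $\beta$ is large. Thus the nearly linear number of element evaluations in [4] cannot be arranged into polylogarithmically many sweeps, even when the elements form a chain and have polylogarithmic dimension.

**Remark 3** The result has three limitations.

(1) The bandwidth grows with $\kappa$, although only polylogarithmically. We obtain no polynomial lower bound for a fixed bandwidth, such as the tridiagonal and pentadiagonal cases.

(2) The class is defined by (1) alone. We do not require a bound on the third derivatives that is independent of $\kappa$.

(3) The exponent $1/2$ for $d=3$ is optimal, but we do not prove that the exponents $1/6$ for bands and $1/3$ for $d=2$ are optimal.
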